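\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\tilde{O}}

\title{Critical Gradient Scales for Parallel Convex Optimization:\\
The Optimal Speedup Curve for Every Noise Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speedup from large batches or asynchronous updates is commonly explained by one number, the ratio of the gradient variance to the squared gradient norm. This ratio changes with the size of the gradient, and an algorithm has some freedom to choose the size at which it operates.

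We let the variance be bounded by an arbitrary nondecreasing function of the gradient norm. For smooth convex and strongly convex problems we determine the minimax number of parallel rounds at every batch size, up to logarithmic factors and a constant in the initial error. A single momentum method attains the bound. It observes the variance at its query points, but does not know the bounding function. The answer rests on a new trade-off for acceleration: at condition number $\kappa$, a method that uses only gradients at most $\omega\le\kappa^{1/4}$ times larger than the initial one has optimal complexity $\tilde\Theta((\kappa/\omega)^{2/3})$. As a consequence, one critical batch size describes the speedup when the variance grows at most like the power $8/3$ of the gradient norm. For every higher power this fails on strongly convex problems.
\end{abstract}

\section{Introduction}

Stochastic gradient methods are parallelized by averaging gradients over a batch or by applying them with a delay. In both cases the running time first decreases in proportion to the number of workers, then more slowly, and finally not at all \citep{Shallue}. The end of the first regime is called the critical batch size. It is usually predicted from the \emph{noise scale}, the variance of a stochastic gradient divided by the squared norm of its mean \citep{McCandlish,Yin}.

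The noise scale depends on where it is measured. \citet{SMJ} account for this with two parameters. The first, $\sigma_\star^2$, is the largest variance at points with $\norm{\nabla f(x)}\le\epsilon$. The second, $M$, is the largest noise scale at all other points. Their bounds for stochastic gradient descent (SGD) give linear speedup up to a batch size or delay of $1+\sigma_\star^2/\epsilon^2+M$.\footnote{Our $\epsilon$ bounds the gradient norm, while theirs bounds its square.} Both parameters summarize one curve. Let $V(r)$ be the largest variance at points with $\norm{\nabla f(x)}\le r$, and put $\cB(r):=V(r)/r^2$. Then
\begin{equation}\label{eq:smj}
\max\{\sigma_\star^2/\epsilon^2,\,M\}=\sup_{r\ge\epsilon}\cB(r).
\end{equation}

This is an upper bound for one algorithm, and it charges for the worst point of the curve. A better algorithm might avoid the gradient sizes at which the noise is bad, and it might succeed even when $M=\infty$. So which part of the curve limits parallel optimization, and what is the best possible speedup?

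We answer both questions for convex problems. At condition number $\kappa$ and batch size $b$, reducing the gradient norm by a constant factor from level $s$ takes about
\begin{equation}\label{eq:T}
\cT_b(s,\kappa):=\inf_{1\le\omega\le\kappa^{1/4}}\ \Big(\frac{\kappa}{\omega}\Big)^{2/3}\Big(1+\frac{\cB(\omega s)}{b}\Big)
\end{equation}
rounds. The algorithm chooses to work with gradients of size $\omega s$, and pays the noise scale at that size. Small gradients come at a price, because they allow only partial acceleration.

\paragraph{Contributions.}
\begin{itemize}
\item[--] We give a momentum method that attains \eqref{eq:T} for every $V$ and $b$, without knowing $V$ (Theorem~\ref{thm:upper}). We prove a matching lower bound for all randomized parallel algorithms (Theorem~\ref{thm:lower}).
\item[--] We show that acceleration needs large gradients. The rate $\sqrt\kappa$ requires gradients $\Omega(\kappa^{1/4})$ times larger than the initial one. With gradients of the initial order of magnitude, the optimal rate is $\kappa^{2/3}$ (Corollary~\ref{cor:small}).
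\item[--] We identify the critical batch size for noise that grows at most like $r^{8/3}$. For faster growth, the optimal speedup curve can have a polynomially long regime of diminishing returns, or a plateau after which linear speedup resumes.
\item[--] Our method observes the variance at its query points. This is unnecessary when $\cB$ is known and nonincreasing, as under the usual noise assumptions. In general it is necessary: without it, the complexity can rise from $\tO(\kappa^{2/3})$ to $\Omega(\kappa)$ (Proposition~\ref{prop:obs}).
\end{itemize}

\section{Related Work}

For uniformly bounded variance, the speedup of mini-batch methods is well understood \citep{Dekel,Lan}, and \citet{Graph} give lower bounds for both batches and delays. \citet{Foster} determine the complexity of finding small gradients up to logarithms.

For state-dependent noise, \citet{Vaswani} analyze accelerated SGD under $V(r)=\sigma^2+Mr^2$. If $\cB$ is nonincreasing, our upper bound for function values can essentially be recovered by majorizing $V$ with a function of this form. No such majorant exists when $M=\infty$. \citet{WS} and \citet{Ilandarideva} obtain optimal rates when the variance is affine in the suboptimality. Recent work studies how momentum changes the critical batch size in linear models \citep{Morwani,Wang}. Lower bounds are also known for adversarial, rather than unbiased, relative errors \citep{Vasin}. We know of no earlier minimax result for general $V$.

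The transient growth of specific accelerated methods was studied by \citet{Mohammadi}. The exponent $2/3$ also governs optimization with a ball oracle \citep{Carmon}, which is the closest relative of Corollary~\ref{cor:small}. A ball oracle can be called anywhere, however, whereas our method must confine its progress to an unknown, possibly non-convex set of points with small gradient.

Our lower bound starts from the maximum of shifted linear functions of \citet{Nemirovski}, smoothed as in \citet{Guzman}. It hides directions by random erasure, an idea of \citet{Arjevani}. Unlike in these constructions, a query may reveal many directions, and their number is tied to the norm of the gradient. Our upper bound uses the heavy-ball method \citep{Polyak} with a new potential function. One term of this potential is akin to the linearization error of an aggregate subgradient in bundle methods \citep{Kiwiel}.

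\section{Setup}

\subsection{Optimization Problem}
We minimize $f\colon\R^d\to\R$, with minimizer $x^\star$ and minimum $f^\star$, starting from $x_0$. The dimension is unrestricted.

\begin{assumption}[smoothness and convexity]\label{ass:f}
The function $f$ is convex and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

In the \emph{strongly convex} setting, $f$ is $\mu$-strongly convex, $\kappa:=L/\mu$, and $\norm{\nabla f(x_0)}\le G$. The goal is $\norm{\nabla f(x)}\le\epsilon$, where $\epsilon\le G/2$. In the \emph{convex} setting, $\norm{x_0-x^\star}\le R$. The goal is $f(x)-f^\star\le\epsilon$, where $\epsilon\le LR^2$. These parameters are known to the algorithm.

\subsection{Stochastic Noise}
A query at $x$ returns $g(x)=\nabla f(x)+\xi$. The noise $\xi$ is drawn afresh from a law that depends only on $x$, with mean zero and variance $v(x):=\E\norm{\xi}^2$. We also allow points with $v(x)=\infty$, at which nothing is assumed about $g(x)$.

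\begin{definition}[noise profile]
A nondecreasing $V\colon[0,\infty)\to[0,\infty]$ is a \emph{profile} of the oracle if $v(x)\le V(\norm{\nabla f(x)})$ for all $x$. Its \emph{noise scale} is $\cB(r):=V(r)/r^2$.
\end{definition}

Every oracle has a smallest profile, namely the curve in the introduction. The variance along a training run is routinely monitored \citep{McCandlish,SMJ}, and we let the algorithm use it.

\begin{assumption}[observable variance]\label{ass:obs}
A query at $x$ also returns $v(x)$.
\end{assumption}

\subsection{Algorithms}
An algorithm with parallelism $b$ submits up to $b$ queries per \emph{round}. It chooses them from the answers of earlier rounds and its own randomness. Mini-batching is the case in which all queries of a round coincide. Our method is of this kind, while our lower bound allows distinct queries.

\paragraph{Delays.} With delay $\tau$, query number $t$ may depend only on the answers to queries up to $t-\tau$. Any $\tau$ consecutive queries then form a round. Conversely, a round of $\tau$ queries can be executed within $2\tau$ steps. The optimal number of delayed steps is therefore $\tau$ times the optimal number of rounds for $b=\tau$, up to a constant, and we discuss only batches.

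\section{Main Results}

With $\cT_b$ from \eqref{eq:T}, define
\[
\cR^{\rm sc}_b(G):=\sup_{\epsilon\le s\le G}\cT_b(s,\kappa),\qquad
\cR^{\rm cvx}_b(R):=\sup_{\epsilon/R\le s\le LR}\cT_b(s,LR/s),
\]
where an empty supremum is zero. The notation $\tO$ hides factors polylogarithmic in $\kappa$, $G/\epsilon$, $LR^2/\epsilon$, $1/\delta$ and the bound itself. We have not optimized the constants.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:f} and~\ref{ass:obs} hold. There is a mini-batch algorithm, which does not depend on $V$, with the following property. For every profile $V$ of the oracle, with probability at least $1-\delta$, it returns an $\epsilon$-accurate point within the following number of rounds.\\[2pt]
\textbf{Strongly convex:} $\tO\big(\cR^{\rm sc}_b(100\,G)\big)$.\\
\textbf{Convex:} $\tO\big(\cR^{\rm cvx}_b(801\,R)\big)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
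Fix any profile $V$ and any $b$. Suppose a randomized algorithm returns an $\epsilon$-accurate point with probability at least $1/2$ on all instances with profile $V$. Then it needs the following number of rounds, even if every query also returns $v(x)$, $f(x)$ and $\norm{\nabla f(x)}$ exactly.\\[2pt]
\textbf{Strongly convex:} $\Omega\big(\cR^{\rm sc}_b(G/2)\big)$, provided $\kappa\ge8000$.\\
\textbf{Convex:} $\Omega\big(\cR^{\rm cvx}_b(R/16000)\big)$.\\[2pt]
The first bound also holds for the weaker goal $f(x)-f^\star\le\epsilon^2/(2\mu)$.
\end{theorem}

The two theorems differ by logarithms and by a constant factor in $G$ or $R$. The next result explains the role of Assumption~\ref{ass:obs}.

\begin{proposition}\label{prop:obs}
Suppose that queries return only $g(x)$.
\begin{enumerate}
\item[(a)] The bounds of Theorem~\ref{thm:upper} are still attainable if $V$ is known and $\cB$ is nonincreasing.
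\item[(b)] They are attainable for every finite $V$ if $\E\norm{\xi}^4\le\chi\, v(x)^2$ everywhere, for a known constant $\chi$.
\item[(c)] There is a bounded profile for which $\epsilon=G/2$ requires $\Omega(\kappa)$ queries, although Theorem~\ref{thm:upper} gives $\tO(\kappa^{2/3})$.
\end{enumerate}
\end{proposition}

The proofs are in Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:obs}.

\section{Large Batch Training}

We now evaluate the bounds. Table~\ref{tab} lists several cases.

\begin{table}[ht]
\centering
\caption{Optimal number of rounds in the strongly convex setting, up to logarithms. The first three rows do not need Assumption~\ref{ass:obs}. The first row is known \citep{Foster}.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Profile $V(r)$ & Rounds\\
\midrule
$\sigma^2$ & $\sqrt\kappa+\sigma^2/(b\epsilon^2)$\\
$\sigma^2+Mr^2$ & $\sqrt\kappa\,(1+M/b)+\sigma^2/(b\epsilon^2)$\\
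$ar^\alpha$, $\ 0\le\alpha\le2$ & $\sqrt\kappa+a\kappa^{\alpha/4}\epsilon^{\alpha-2}/b$\\
$ar^\alpha$, $\ 2\le\alpha\le8/3$ & $\sqrt\kappa+a\kappa^{\alpha/4}G^{\alpha-2}/b$\\
$ar^\alpha$, $\ \alpha>8/3$ & $\sqrt\kappa+\kappa^{2/3}\max\big\{\cB(G)/b,\ (\cB(G)/b)^{2/(3\alpha-6)}\big\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Speedup and critical batch size.}
Suppose $V(r)/r^{8/3}$ is nonincreasing. Then both terms of \eqref{eq:T} are nonincreasing in $\omega$, so $\omega=\kappa^{1/4}$ is optimal. The number of rounds is $\sqrt\kappa\,(1+b_{\rm crit}/b)$ in the strongly convex setting and $\sqrt{LR^2/\epsilon}\,(1+b_{\rm crit}/b)$ in the convex setting, where respectively
\[
b_{\rm crit}=\sup_{\epsilon\le s\le G}\cB(\kappa^{1/4}s)
\qquad\text{and}\qquad
b_{\rm crit}=\cB\big((L\epsilon^3/R^2)^{1/4}\big).
\]
In the convex setting, the noise scale at a single gradient norm determines the entire speedup curve.

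\paragraph{Diminishing returns.}
For $V(r)=ar^\alpha$ with $\alpha>8/3$, the best $\omega$ depends on $b$. The speedup is linear up to $b=\cB(G)$. It then grows like $b^{2/(3\alpha-6)}$, and saturates at $b=\kappa^{(\alpha-2)/4}\cB(G)$. In the middle regime, additional workers are best spent on tolerating larger gradients, which allow more acceleration.

\paragraph{Speedup can resume after a plateau.}
Let $V=\sigma_\star^2$ on $[0,100G]$ and $V=\sigma^2\ge\sigma_\star^2$ beyond. For $\epsilon=G/2$ and large $\kappa$, the number of rounds is of order
\[
\min\Big\{\kappa^{2/3}\Big(1+\frac{\sigma_\star^2}{bG^2}\Big),\ \sqrt\kappa+\frac{\sigma^2}{bG^2}\Big\}.
\]
If $\sigma$ is large, the speedup stops at $b=1+\sigma_\star^2/G^2$. The running time falls like $1/b$ again between $b=\sigma^2/(\kappa^{2/3}G^2)$ and $b=\sigma^2/(\sqrt\kappa\, G^2)$.

\paragraph{Comparison to $\sigma_\star^2$ and $M$.}
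For subquadratic noise, the optimal method pays the noise scale at $\kappa^{1/4}\epsilon$. This can be smaller than \eqref{eq:smj} by a factor $\sqrt\kappa$. For every profile, noise at gradient norms above $100\kappa^{1/4}G$ has no effect on our bound, so $M$ may be infinite at no cost.

\section{Acceleration with Small Gradients}

\subsection{The price of small gradients}
The factor $(\kappa/\omega)^{2/3}$ expresses a fact about deterministic optimization.

\begin{corollary}\label{cor:small}
Let $100\le\omega\le\kappa^{1/4}$. Suppose a query returns the exact gradient if $\norm{\nabla f(x)}\le\omega G$, and otherwise only reports that the gradient is larger. Then the complexity of reaching $\norm{\nabla f(x)}\le G/2$ is $\tilde\Theta((\kappa/\omega)^{2/3})$. The lower bound holds for rounds with any $b$, and with exact function values everywhere.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $V=0$ on $[0,\omega G]$ and $V=\infty$ beyond.
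\end{proof}

There is no such effect for quadratics, where large gradients can be extrapolated from small ones.

\subsection{A guarded momentum method}

\paragraph{Key observation.}
We run the heavy-ball method and interrupt it with gradient steps whenever the gradient reaches the level $r\approx\omega s$. Each such step lowers $f$ by about $r^2/L$. Charging these steps to $f(x_0)-f^\star$ allows $\kappa/\omega^2$ of them, which is too many. We charge them instead to the gap of a tilted function,
\begin{equation}\label{eq:gap}
e(x,q):=\sup_z\big\{f(x)-f(z)-\lin{q,x-z}\big\}.
\end{equation}
Consider the flow $\dot x=-\gamma p$, $\dot p=2(\nabla f(x)-p)$. For the analysis only, add a slower average $\dot q=\nabla f(x)-q$. The potential
\begin{equation}\label{eq:Psi}
\Psi:=\frac{e(x,q)}{\gamma}+\frac12\norm{q}^2+\frac12\norm{p-q}^2
\end{equation}
satisfies $\dot\Psi\le-e/\gamma-2\norm{p-q}^2$, and starts at $\norm{\nabla f(x_0)}^2$, however far away the minimizer is. Hence there are only about $L\gamma/\omega^2$ interruptions. The flow must run for time $1/(\mu\gamma)$, which will take about $\omega^2/(\mu\gamma)^2$ steps. Balancing the two counts gives $(\kappa/\omega)^{2/3}$.

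\paragraph{The method.}
The inputs are a point $x_0$ with $\norm{\nabla f(x_0)}\le s$, a factor $\omega\in[1,\kappa^{1/4}]$, and a guess $B\ge1$ of the noise scale. Set
\begin{gather*}
r=100\,\omega s,\qquad \Lambda=(\kappa/\omega^4)^{1/3},\qquad \gamma_0=\frac1{\mu\Lambda},\qquad t_1=10^4\Lambda,\qquad t_2=t_1+1+\ln\kappa,\\
h=\frac{10^{-8}}{2\omega^2t_2},\qquad n=\lceil2t_2/h\rceil,\qquad \nu=\frac{r}{100\sqrt{1+\ln n}}.
\end{gather*}
To \emph{probe} a point $x$ is to compute an estimate $\hat g(x)$ from $\tO(B)$ samples, with error at most $\nu$ with high probability if $v(x)\le Br^2$ (Lemma~\ref{lem:mom}). The point is \emph{quiet} if $v(x)\le Br^2$ and $\norm{\hat g(x)}\le r/2$, and \emph{loud} otherwise.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1} (guarded momentum).
Set $x=x_0$, $p=0$, $t=0$, $\gamma=\gamma_0$, and probe $x$. Repeat the following until $t\ge t_2$, but at most $n$ times, and return $x$.

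\smallskip
\emph{Descent step, if $x$ is loud.} Set $x\leftarrow x-\hat g(x)/(2L)$ and probe the new point.

\smallskip
\emph{Momentum step, if $x$ is quiet.}
\begin{enumerate}
\item Probe $x-h\gamma p$. If it is quiet, set $\theta=h$. Otherwise bisect $[0,h]$ a total of $\lceil\log_2\kappa\rceil$ times, keeping $x-\theta\gamma p$ quiet at the left endpoint and loud at the right one. Let $\theta$ be the final right endpoint.
\item Set $x\leftarrow x-\theta\gamma p$. This point keeps the result of its probe.
\item Let $g$ be the mean of $\lceil100B\rceil$ fresh samples at $x$, and set $p\leftarrow p+2\theta(g-p)$.
\item If $t\ge t_1$, set $\gamma\leftarrow(1-\theta)\gamma$. Then set $t\leftarrow t+\theta$.
\end{enumerate}}}
\medskip

The decay of $\gamma$ at the end turns a small value of $\Psi$ into a small gradient. The algorithm of Theorem~\ref{thm:upper} searches over $\omega$ and $B$ and restarts this method.

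\section{Conclusion}
We determined the optimal speedup curve of smooth convex optimization for every noise profile. It results from a choice of gradient scale, which sets both the noise and the possible acceleration. Two questions remain. One is the complexity of general profiles when the variance cannot be observed. The other concerns the tails of the noise: our lower bound uses rare large values, and we do not know whether Gaussian noise with the same profile is easier.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof Overview}
We first show that the iterates of Algorithm~1 stay where $\norm{\nabla f}\le r$. We then bound the change of $\Psi$ in one step, and deduce that a run with a correct guess $B$ reduces the gradient with constant probability. A search over $(\omega,B)$ and restarts complete the proof. Until the last paragraph of this appendix, $f$ is $\mu$-strongly convex.

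We use a standard estimator \citep{NY,Hsu}.

\begin{lemma}\label{lem:mom}
From $O(\log(2/\delta))$ groups of $m$ samples at $x$, and without knowing $v(x)$, one can compute $\hat g$ such that $\norm{\hat g-\nabla f(x)}\le6\sqrt{v(x)/m}$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Put $\rho=2\sqrt{v(x)/m}$, and call a group mean good if it is within $\rho$ of $\nabla f(x)$. Each is good with probability at least $3/4$. By Hoeffding's inequality, more than half are good with probability $1-\delta$. Return the group mean that is the center of the smallest ball containing more than half of the group means. This ball has radius at most $2\rho$ and contains a good mean.
\end{proof}

A probe takes $m=\lceil36Br^2/\nu^2\rceil$. A run makes at most $1+n(1+\lceil\log_2\kappa\rceil)$ probes, and we choose their error probabilities to sum to $0.01$. The parameters satisfy $\Lambda\ge1$ and
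\begin{equation}\label{eq:balance}
\omega^2\Lambda^2=L\gamma_0/\omega^2=(\kappa/\omega)^{2/3}.
\end{equation}
Hence $n=O(\omega^2t_2^2)=\tO((\kappa/\omega)^{2/3})$, and every run takes $\tO((\kappa/\omega)^{2/3}(1+B/b))$ rounds.

\subsection{Bound on the gradient during descent steps}

Errors in the descent steps could push the gradient norm upwards. The next lemma shows that they accumulate only logarithmically. Its last step is the suffix-averaging argument of \citet{SZ}.

\begin{lemma}\label{lem:drift}
Let $y_{k+1}=y_k-(g_k+\zeta_k)/(2L)$ for $0\le k<\ell$, where $g_k=\nabla f(y_k)$ and $\norm{\zeta_k}\le\nu$. Then $\norm{g_\ell}^2\le\norm{g_0}^2+2\nu^2(1+\ln\ell)$.
\end{lemma}
\begin{proof}
Fix $i<\ell$. The function $\phi=f-\lin{g_i,\cdot}$ is convex, $L$-smooth and minimized at $y_i$. By the standard inequality for smooth convex functions,
\[
2L\big(\phi(y_k)-\phi(y_{k+1})\big)\ge\lin{g_{k+1}-g_i,\,g_k+\zeta_k}+\norm{g_{k+1}-g_k}^2 .
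\]
Write $g_k+\zeta_k=g_{k+1}+c$, so that $\frac12\norm{c}^2\le\norm{g_{k+1}-g_k}^2+\nu^2$. The inner product equals
\[
\tfrac12\norm{g_{k+1}}^2-\tfrac12\norm{g_i}^2+\tfrac12\norm{g_{k+1}-g_i+c}^2-\tfrac12\norm{c}^2 .
\]
Therefore $4L(\phi(y_k)-\phi(y_{k+1}))\ge\norm{g_{k+1}}^2-\norm{g_i}^2-2\nu^2$.

Let $S_i$ be the mean of $\norm{g_i}^2,\dots,\norm{g_\ell}^2$. Summing over $i\le k<\ell$ and using $\phi(y_i)\le\phi(y_\ell)$ gives $S_{i+1}\le\norm{g_i}^2+2\nu^2$. Since $(\ell-i+1)S_i=\norm{g_i}^2+(\ell-i)S_{i+1}$, it follows that $S_{i+1}\le S_i+2\nu^2/(\ell-i+1)$. Sum this over $1\le i<\ell$, and use $S_1\le\norm{g_0}^2+2\nu^2$ and $S_\ell=\norm{g_\ell}^2$.
\end{proof}

\subsection{Progress in one step}

Assume $B\ge\cB(r)$, so that $\norm{\nabla f(x)}\le r$ implies $v(x)\le Br^2$. We analyze the process in which every probe estimate that violates the bound of Lemma~\ref{lem:mom} is replaced by the true gradient. It coincides with Algorithm~1 except with probability $0.01$. In this process:
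\begin{itemize}
\item[(P1)] every quiet point has $\norm{\nabla f(x)}\le0.51r$;
\item[(P2)] every loud point with $\norm{\nabla f(x)}\le r$ has $\norm{\hat g}>r/2$ and $\norm{\hat g-\nabla f(x)}\le\nu\le0.01r$.
\end{itemize}

The auxiliary vector $q$ starts at $\nabla f(x_0)$. A momentum step to a point $y$ updates it to $q^+=q+\theta(\nabla f(y)-q)$, and descent steps leave it unchanged. Put $w=p-q$, let $\Psi$ be as in \eqref{eq:Psi}, and define
\[
\cE:=\frac{f(x)-f^\star}{\gamma_0}+\frac14\norm{p}^2,\qquad \Phi:=(1+t)\Psi+\cE .
\]
The gap \eqref{eq:gap} is finite, convex in $q$, and zero at $q=\nabla f(x)$. As a function of $x$ it is convex and $L$-smooth, with gradient $\nabla f(x)-q$ and minimum zero. In particular
\begin{equation}\label{eq:egrad}
\norm{\nabla f(x)-q}^2\le2L\,e(x,q).
\end{equation}
Initially $\Psi\le s^2$. Since $f(x_0)-f^\star\le s^2/(2\mu)$, also $\Phi\le s^2+\Lambda s^2/2\le1.5\Lambda s^2$.

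Let $N$ be the number of steps until the algorithm ends or $\Psi>r^2/200$, whichever comes first. At the start of each of these $N$ steps,
\begin{equation}\label{eq:small}
\norm{q}\le0.1r,\qquad\norm{w}\le0.1r,\qquad\norm{p}\le0.2r .
\end{equation}

\begin{lemma}\label{lem:stay}
Among the first $N$ steps, every momentum step ends at a point with $\norm{\nabla f}\le0.52r$, and all iterates satisfy $\norm{\nabla f}\le r$.
\end{lemma}
\begin{proof}
The segment searched by a momentum step has length at most $0.2h\gamma_0r\le\kappa r/(100L)$. The step therefore ends at a quiet point or within $r/(100L)$ of one. Now (P1) and smoothness give the first claim.

A run of descent steps starts at such a point or at $x_0$. Suppose its iterates so far satisfy $\norm{\nabla f}\le r$. By (P2), Lemma~\ref{lem:drift} applies, and the next iterate has $\norm{\nabla f}^2\le(0.52r)^2+2\nu^2(1+\ln n)\le r^2$. The second claim follows by induction.
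\end{proof}

\begin{lemma}\label{lem:step}
Consider one of the first $N$ steps. A descent step lowers $\Psi$ by at least $r^2/(16L\gamma_0)$ and does not increase $\Phi$. For a momentum step, with the expectation taken over the fresh samples,
\begin{align}
\E\Psi^+&\le\Psi+\theta^2r^2,\label{eq:one}\\
\E\Phi^+&\le\Phi+(t+3)\theta^2r^2\qquad\text{if }t<t_1.\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
\emph{Descent step.} By (P2) and \eqref{eq:small}, the vector $\nabla f(x)-q$ is within $0.11r\le\norm{\hat g}/4$ of $\hat g$. Smoothness gives
\[
e(x^+,q)-e(x,q)\le-\frac{\lin{\nabla f(x)-q,\hat g}}{2L}+\frac{\norm{\hat g}^2}{8L}\le-\frac{\norm{\hat g}^2}{4L}\le-\frac{r^2}{16L}.
\]
The same computation with $q=0$ shows that $f$ decreases. As $\gamma\le\gamma_0$, the claims follow.

\emph{Momentum step.} Let $y=x-\theta\gamma p$, $\bar g=\nabla f(y)$ and $g=\bar g+\zeta$. By Lemma~\ref{lem:stay}, $\norm{\bar g}\le0.52r$, $\E\zeta=0$ and $\E\norm{\zeta}^2\le0.01r^2$. Convexity of $e$ in each argument, together with $e(y,\bar g)=0$, gives
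\begin{equation}\label{eq:conv}
e(y,q)\le e(x,q)-\theta\gamma\lin{\bar g-q,p},\qquad e(y,q^+)\le(1-\theta)\,e(y,q).
\end{equation}
Let $Q=\frac12\norm{q}^2+\frac12\norm{w}^2$. We have $w^+=w+\theta(\bar g-q-2w)+2\theta\zeta$. Expanding the squares and using $q+w=p$,
\begin{equation}\label{eq:Q}
\E Q^+\le Q+\theta\lin{\bar g-q,p}-2\theta\norm{w}^2+\theta^2r^2 .
\end{equation}
Here the second-order terms were bounded with \eqref{eq:small}, using $\frac12(0.62^2+0.82^2)+0.02\le1$.

The inner products in \eqref{eq:conv} and \eqref{eq:Q} cancel in $\Psi$. If $t\ge t_1$, then $\gamma^+=(1-\theta)\gamma$, so $e(y,q^+)/\gamma^+\le e(y,q)/\gamma$ and \eqref{eq:one} follows. If $t<t_1$, then $\gamma^+=\gamma=\gamma_0$ and we obtain the stronger bound
\begin{equation}\label{eq:a}
\E\Psi^+\le\Psi-\theta\Big(\frac{e(y,q)}{\gamma_0}+2\norm{w}^2\Big)+\theta^2r^2 .
\end{equation}

It remains to prove \eqref{eq:two}, so let $t<t_1$. Convexity gives $f(y)\le f(x)-\theta\gamma_0\lin{\bar g,p}$. Moreover $\frac14\E\norm{p^+}^2\le\frac14\norm{p}^2+\theta\lin{p,\bar g-p}+\theta^2r^2$. Hence
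\begin{equation}\label{eq:b}
\E\cE^+\le\cE-\theta\norm{p}^2+\theta^2r^2 .
\end{equation}
Finally, $Q\le\norm{p}^2+2\norm{w}^2$, and \eqref{eq:Q} and \eqref{eq:small} give $\E Q^+\le Q+\theta r^2$. Therefore
\begin{equation}\label{eq:c}
\E\Psi^+\le\frac{e(y,q)}{\gamma_0}+\norm{p}^2+2\norm{w}^2+\theta r^2 .
\end{equation}
Adding \eqref{eq:a}, \eqref{eq:b}, $\theta$ times \eqref{eq:c} and $t$ times \eqref{eq:one} yields \eqref{eq:two}.
\end{proof}

\subsection{Progress in one run}

\begin{lemma}\label{lem:run}
If $B\ge\cB(r)$, then Algorithm~1 returns $x$ with $\norm{\nabla f(x)}\le s/8$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Since $\theta\le h$ and $\sum\theta\le2t_2$, every run satisfies $\sum\theta^2r^2\le2t_2hr^2=10^{-4}s^2$. Let $D$ be the number of descent steps among the first $N$. The stopping time $N$ is bounded, so Lemma~\ref{lem:step} gives
\[
\E\Big[\Psi_N+\frac{r^2D}{16L\gamma_0}\Big]\le2s^2 .
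\]
By Markov's inequality and \eqref{eq:balance},
\[
\Pr[\Psi_N>r^2/200]\le0.04,\qquad\Pr[D\ge\omega^2\Lambda^2]\le0.004 .
\]
At most $t_2/h+1$ momentum steps have $\theta=h$. Every other momentum step ends at a loud point, and is followed by a descent step unless it is the last. Thus $N\le t_2/h+2D+2$, which is less than $n$ when $D<\omega^2\Lambda^2$.

Outside the two events above, the algorithm therefore ends after $N$ steps with $t\ge t_2$. The steps that reduce $\gamma$ then have total length at least $\ln\kappa$, so the final $\gamma$ is at most $\gamma_0/\kappa\le1/L$. By \eqref{eq:egrad}, the output satisfies
\begin{equation}\label{eq:out}
\norm{\nabla f(x)}^2\le2\norm{q}^2+4L\,e(x,q)\le4\Psi_N .
\end{equation}

Let $A$ be the event that $t$ reaches $t_1$ within the first $N$ steps. Let $N_1$ be the step at which this happens, with $N_1=N$ outside $A$. By Lemma~\ref{lem:step},
\[
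\E[\Psi_{N_1}1_A]\le\frac{\E\Phi_{N_1}}{1+t_1}\le\frac{1.5\Lambda+(t_1+3)10^{-4}}{1+t_1}\,s^2\le3\cdot10^{-4}s^2 .
\]
Applying the lemma again between $N_1$ and $N$ gives $\E[\Psi_N1_A]\le4\cdot10^{-4}s^2$. So the probability that $A$ holds and $\Psi_N>s^2/256$ is at most $0.11$. In view of \eqref{eq:out}, the run fails with probability at most $0.01+0.04+0.004+0.11<1/2$.
\end{proof}

\subsection{Concluding the proof}

\begin{lemma}\label{lem:stage}
Given $x_0$ with $\norm{\nabla f(x_0)}\le s$, and without knowing $V$, one can find $x$ with $\norm{\nabla f(x)}\le s/4$ in $\tO(\cT_b(100s,\kappa))$ rounds, with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
We test the output $x$ of a run as follows. Reject if $v(x)>Br^2$. Otherwise estimate $\nabla f(x)$ to accuracy $s/16$ by Lemma~\ref{lem:mom}, and accept if the estimate has norm at most $3s/16$. This takes $\tO(B\omega^2)$ samples. Since $\omega^2\le(\kappa/\omega)^{2/3}$, it fits within the cost of a run. If the estimate is accurate, an accepted point has $\norm{\nabla f(x)}\le s/4$, whether or not $B$ is correct. If in addition $B\ge\cB(r)$, every point with $\norm{\nabla f(x)}\le s/8$ is accepted.

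We proceed in passes $i=1,2,\dots$. Pass $i$ considers every power of two $\omega\in[1,\kappa^{1/4}]$ with $(\kappa/\omega)^{2/3}\le2^i$. For each, it makes $\lceil\log_2(2/\delta)\rceil$ independent runs from $x_0$ with $B=2^ib\,(\omega/\kappa)^{2/3}$. We return the first accepted output. Pass $i$ takes $\tO(2^i)$ rounds. We give its tests a total error probability of $\delta/(4i^2)$, so all tests are accurate with probability at least $1-\delta/2$.

Because $V$ is nondecreasing, rounding $\omega$ down to a power of two increases the expression in \eqref{eq:T} by a factor of at most $2^{8/3}<7$. The first pass with $2^i\ge7\,\cT_b(100s,\kappa)$ therefore contains an $\omega$ with $B\ge\cB(100\omega s)$. By Lemma~\ref{lem:run}, one of its runs succeeds with probability at least $1-\delta/2$.
\end{proof}

\paragraph{Strongly convex case.} Apply Lemma~\ref{lem:stage} with $s=G,G/4,\dots$ as long as $s>\epsilon$, dividing $\delta$ among the stages.

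\paragraph{Convex case.} We use decreasing regularization, as in \citet{AZH}. Let $\lambda_j=2^{-j}L$ and $f_j=f+\frac{\lambda_j}2\norm{\cdot-x_0}^2$. This function is $2L$-smooth and $\lambda_j$-strongly convex, and its minimizer is within $R$ of $x_0$. Hence, for all $x$,
\[
\norm{x-x_0}\le R+\norm{\nabla f_j(x)}/\lambda_j,\qquad\norm{\nabla f(x)}\le2\norm{\nabla f_j(x)}+\lambda_jR .
\]
So $r\mapsto V(2r+\lambda_jR)$ is a profile for $f_j$.

We construct points with $\norm{\nabla f_j(x_j)}\le\lambda_jR$, which holds for $j=0$. If it holds for $j-1$, then $\norm{x_{j-1}-x_0}\le2R$ and $\norm{\nabla f_j(x_{j-1})}\le4\lambda_jR$. Lemma~\ref{lem:stage} produces $x_j$. Its bound involves the profile of $f_j$ at $400\omega\lambda_jR$, which is at most $V(801\omega\lambda_jR)$. The stage therefore takes $\tO(\cT_b(801\lambda_jR,L/\lambda_j))$ rounds.

We stop at the first $j$ with $\lambda_jR^2\le\epsilon$. Then $f(x_j)\le\min f_j+\lambda_jR^2/2\le f^\star+\epsilon$. Every stage has $\lambda_jR^2>\epsilon/2$, so each value of $\cT_b$ above is at most $\cR_b^{\rm cvx}(801R)$. \qed

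\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof Overview}
We prove the following statement for a single scale.

\begin{lemma}\label{lem:lower}
Let $\kappa=L/\mu\ge8000$ and $s>0$. Consider an algorithm that uses $n\le\cT_b(s,\kappa)/1500$ rounds. There is an $L$-smooth, $\mu$-strongly convex instance with profile $V$ and $\norm{\nabla f(x_0)}=2s$ on which the output satisfies $f(x)-f^\star>s^2/(2\mu)$ with probability at least $5/8$.
\end{lemma}

By translation and scaling we may assume $x_0=0$, $\mu=1$ and $s=1/2$. Write $\cT=\cT_b(1/2,\kappa)$. The instance hides about $\kappa^{2/3}$ directions, which must be discovered in order. A query can expose $m$ new directions only where the gradient norm is $\Omega(m^{3/2})$, and the noise allowed there is used to erase them.

\subsection{The hard instance}
Let $k=\lfloor\kappa^{2/3}/4\rfloor$ and $K=k^{3/2}$. Then $k\ge100$, $\kappa^{2/3}\le5k$ and $8K\le\kappa$. A point is $x=(t,x_1,\dots,x_k)\in\R\times(\R^D)^k$. Let $u_1,\dots,u_k$ be unit vectors, with $u_i$ in block $i$, and put $y_i=\lin{u_i,x_i}$. Define
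\[
z_0(x)=2\sqrt{1+\norm{x}^2}-3,\qquad z_i(x)=\frac{kt-i}{K}-y_i\quad(1\le i\le k),
\]
and
\[
H(z)=\max_{\lambda\in\R_+^{k+1},\ \sum_i\lambda_i\le\sqrt k}\Big\{\lin{\lambda,z}-\frac{\norm{\lambda}^2}{2K}\Big\},\qquad f(x)=\frac12\norm{x}^2-t+H(z(x)).
\]
The function $H$ is nonnegative, convex, $K$-smooth and nondecreasing in each coordinate, and it vanishes for $z\le0$. Its gradient is the maximizer $\lambda$, which is the projection of $Kz$ onto the feasible set. Hence
\begin{equation}\label{eq:lam}
\lambda_i=(Kz_i-\vartheta)_+\qquad\text{for some }\vartheta\ge0 .
\end{equation}
With $e_t$ the unit vector of the coordinate $t$,
\begin{equation}\label{eq:grad}
\nabla f(x)=\Big(1+\frac{2\lambda_0}{\sqrt{1+\norm{x}^2}}\Big)x+\Big(\frac1{\sqrt k}\sum_{i\ge1}\lambda_i-1\Big)e_t-\sum_{i\ge1}\lambda_iu_i .
\end{equation}
Each $z_i$ is convex, so $f$ is $1$-strongly convex. The map $z$ is $\sqrt6$-Lipschitz and $\nabla z_0$ is $2$-Lipschitz, so $f$ is smooth with constant $1+6K+2\sqrt k\le\kappa$. Also $\nabla f(0)=-e_t$.

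Distant queries expose no direction. If $\norm{x}\ge4$, then $z_0-z_i\ge2\norm{x}-3-1.01\norm{x}>\sqrt k/K$ for all $i\ge1$. By \eqref{eq:lam} and $\lambda_0\le\sqrt k$, this forces $\lambda_i=0$. At such points we also have $f(x)\ge0$.

Let $j(x)$ be the largest $i$ with $|y_i|>1/(4K)$, or zero if there is none. Define
\[
a(x)=\sum_{i>j(x)}\lambda_iu_i,\qquad m(x)=\#\{i>j(x):\lambda_i>0\},\qquad\omega(x)=\max\{1,\norm{a(x)}\}.
\]
Put $i^\star=\lceil k/5\rceil$.

\begin{lemma}\label{lem:geo}
We have $f^\star<-0.39$. If $j(x)<i^\star$, then:
\begin{enumerate}
\item[(i)] $f(x)-f^\star>1/8$;
\item[(ii)] the indices counted by $m(x)$ are $j(x)+1,\dots,j(x)+m(x)$;
\item[(iii)] $m(x)\le3\,\omega(x)^{2/3}$ and $\omega(x)\le\kappa^{1/4}$;
\item[(iv)] $\norm{\nabla f(x)}\ge\omega(x)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $t=3/4$ and $x_i=(kt-i)_+u_i/K$. Then $\norm{x}^2\le t^2+t^3/3<0.71$ and $z\le0$, so $f^\star<0.355-0.75<-0.39$.

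(i) In the definition of $H$, put the whole weight $\sqrt k$ on coordinate $i^\star$. This gives
\[
f(x)\ge-\frac{i^\star}k-\frac1{4k}-\frac1{2\sqrt k}\ge-0.2625 .
\]

(ii) Write $j=j(x)$ and $m=m(x)$. For $j<i<i'$, the difference $Kz_i-Kz_{i'}$ is within $1/2$ of $i'-i$. So $z_i$ is decreasing in $i>j$, and \eqref{eq:lam} gives the claim.

(iii) We may assume $m\ge1$. The same estimate gives $\lambda_{j+m-l}\ge l-1/2$ for $1\le l<m$. These $m-1$ weights sum to at least $(m-1)^2/2$. By the Cauchy--Schwarz inequality, $\norm{a}^2\ge(m-1)^3/4$, so $m\le1+(4\norm{a}^2)^{1/3}\le3\omega^{2/3}$.

All weights sum to at most $\sqrt k$, so $m\le1+\sqrt2\,k^{1/4}$. Thus $j+m<k$, and $\lambda_{j+m+1}=0$ implies $\lambda_i\le m+1/2$ for $i>j$. Therefore $\norm{a}^2\le(m+1/2)\sqrt k\le2k^{3/4}\le\sqrt\kappa$.

(iv) Strong convexity and (i) give $\norm{\nabla f(x)}>1/2$. Projecting \eqref{eq:grad} onto the span of the $u_i$ with $i>j$ gives
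\[
\norm{\nabla f(x)}\ge\norm{a}-(1+2\sqrt k)\frac{\sqrt k}{4K}\ge\norm{a}-0.06 .
\]
The first bound proves the claim if $\norm{a}\le1$, and the second proves it otherwise.
\end{proof}

\paragraph{The oracle.}
If $a(x)=0$, the oracle returns the exact gradient. Otherwise it draws $\beta\in\{0,1\}$ with mean $\pi(x)$ and returns $g(x)$, where
\[
\pi(x)=\frac{\norm{a(x)}^2}{\norm{a(x)}^2+V(\norm{\nabla f(x)})},\qquad g(x)=\nabla f(x)+\Big(1-\frac\beta{\pi(x)}\Big)a(x).
\]
This is unbiased with variance $V(\norm{\nabla f(x)})$. If that value is infinite, we set $\pi=0$, $\beta/\pi=0$ and $v=\infty$. When $\beta=0$, the terms $\lambda_iu_i$ with $i>j(x)$ are removed from \eqref{eq:grad}.

\subsection{Bound on the progress per round}
Draw the $u_i$ independently and uniformly from the unit spheres of their blocks. We give the algorithm additional information. After each round it learns the coins $\beta$ and all products $y_1,\dots,y_k$ for each query. It also learns $u_1,\dots,u_J$, where $J$ is the largest index whose vector has appeared with a nonzero coefficient in an answer so far. Initially $J=0$. This information determines $g$, $v$, $f$ and $\norm{\nabla f}$ at all queries. We treat the output as one more query, so there are at most $P=nb+1$ queries.

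\paragraph{Undisclosed directions cannot be guessed.}
Fix $i$. As long as $u_i$ is undisclosed, the history depends on $u_i$ only through its products with the $i$th blocks of the queries. Its conditional law is thus invariant under the rotations that fix these blocks.

Process the queries one at a time and orthonormalize their $i$th blocks. Each new basis vector $c$ is determined by the history, so by invariance $\E[\lin{u_i,c}^2\mid\text{history}]\le1/(D-P)$. Consider the span of the $i$th blocks of all queries chosen before $u_i$ is disclosed. The projection of $u_i$ onto this span has expected squared norm at most $P/(D-P)$.

Take $D=P+2048\,kK^2P$. By Markov's inequality and a union bound, all $k$ projections have norm at most $1/(16K)$ with probability at least $7/8$. Call this event $E$. On $E$, every query with $\norm{x}<4$ satisfies $j(x)\le J$, where $J$ is the value at the start of its round.

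\paragraph{Disclosure is slow.}
Call a round \emph{regular} if it starts with $J<i^\star$ and all its queries with $\norm{x}<4$ satisfy $j(x)\le J$. In a regular round, $J$ can increase only through a query with $a(x)\ne0$ and $\beta=1$. By Lemma~\ref{lem:geo}(ii), the increase is at most the largest $m(x)$ among these queries.

Consider a query of a regular round with $a(x)\ne0$ and $\pi(x)>0$, and write $\omega=\omega(x)$. By Lemma~\ref{lem:geo}(iii) and the definition of $\cT$,
\[
m(x)\le3\omega^{2/3}\le\frac{15k}{\cT}\Big(1+\frac{\cB(\omega/2)}{b}\Big).
\]
By Lemma~\ref{lem:geo}(iv) and the monotonicity of $V$,
\[
\pi(x)\,\cB(\omega/2)\le\frac{4\pi(x)V(\norm{\nabla f(x)})}{\omega^2}\le4 .
\]
The increase of $J$ in a regular round is thus at most
\[
\frac{15k}{\cT}\Big(1+\frac1b\sum_{\text{queries with }\beta=1}\cB\big(\omega(x)/2\big)\Big).
\]
Its expectation over the coins is at most $75k/\cT$.

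\subsection{Concluding the proof}
By Markov's inequality, the regular rounds increase $J$ by a total of $i^\star$ or more with probability at most $375n/\cT\le1/4$. On $E$, all rounds are regular until $J\ge i^\star$. So with probability at least $5/8$, the event $E$ holds and the final $J$ is less than $i^\star$.

In that case the output has $\norm{x}\ge4$ or $j(x)<i^\star$, and either way $f(x)-f^\star>1/8$. Some fixed choice of $u_1,\dots,u_k$ achieves at least this probability. This proves Lemma~\ref{lem:lower}.

\paragraph{Strongly convex case.} Apply Lemma~\ref{lem:lower} for each $s\in[\epsilon,G/2]$. A gap larger than $s^2/(2\mu)$ implies $\norm{\nabla f(x)}>s\ge\epsilon$.

\paragraph{Convex case.} First, $\cT_b(s,\kappa)$ is nondecreasing in $\kappa$. To see this, let $\kappa'\ge\kappa$. The terms of \eqref{eq:T} with $\omega\le\kappa^{1/4}$ only increase. For $\kappa^{1/4}\le\omega\le\kappa'^{1/4}$ we have $(\kappa'/\omega)^{2/3}\ge\omega^2$, so the term is at least $\sqrt\kappa+V(\kappa^{1/4}s)/(bs^2)$. This is the term for $\kappa$ at $\omega=\kappa^{1/4}$.

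Now let $R'=R/16000$ and $s\in[\epsilon/R',LR']$. Apply Lemma~\ref{lem:lower} with $\mu=2s/R$, for which $\kappa=LR/(2s)\ge8000$. The instance has $\norm{x_0-x^\star}\le2s/\mu=R$, and the gap of the output exceeds $sR/4\ge\epsilon$. More than $\cT_b(s,LR'/s)/1500$ rounds are therefore necessary. \qed

\section{Proof of Proposition~\ref{prop:obs}}\label{app:obs}

\paragraph{(a)} In each stage take $\omega=\kappa^{1/4}$ and $B=\max\{1,\cB(r)\}$. Omit the variance condition from probes and tests, and repeat the run until an output is accepted.

Nothing changes at points with $\norm{\nabla f(x)}\le r$. At a point with $u=\norm{\nabla f(x)}>r$ we have $v(x)\le Bu^2$. By Lemma~\ref{lem:mom}, a probe there has error at most $\nu u/r\le u/100$, so the point is loud. A test there has error at most $su/(16r)\le u/16$, so it rejects. Thus (P1), (P2) and the properties of the test hold as before. In the convex case, the profile $V(2r+\lambda_jR)$ of $f_j$ again has a nonincreasing noise scale.

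\paragraph{(b)} For independent samples $g,g'$ at $x$, the variable $\frac12\norm{g-g'}^2$ has mean $v(x)$ and second moment at most $4\chi v(x)^2$. Apply the estimator of Lemma~\ref{lem:mom} to it and double the result. With $O(\chi\log(2/\delta'))$ samples this gives a number in $[v(x),3v(x)]$ with probability $1-\delta'$. Appendix~\ref{app:upper} uses only that the reported number lies between $v(x)$ and the value of the profile. It therefore applies with the profile $3V$, once $\delta'$ is included in the error probability of each probe and test.

\paragraph{(c)} Let $\kappa\ge2$. Take $V=0$ on $[0,100G]$ and $V=\kappa(102G)^2$ beyond. The choice $\omega=1$ gives $\cR_1^{\rm sc}(100G)\le\kappa^{2/3}$.

For the lower bound let $d=1$ and $x_0=0$, draw $c$ uniformly from $[0,G/(4\mu)]$, and define
\[
f'(x)=\mu x-G+\min\{(L-\mu)(x-c)_+,\ 102G\}.
\]
Let $I=(c,\,c+102G/(L-\mu))$. To the left of $I$ we have $f'\le-3G/4$, and to the right $f'\ge101G$. So every accurate output lies in $I$. To the right of $I$, the oracle multiplies the last term of $f'$ by $\kappa$ with probability $1/\kappa$ and omits it otherwise. Elsewhere it is exact. This oracle is unbiased and has profile $V$.

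Compare the algorithm with its run on the answers $\mu x-G$, which does not depend on $c$. Each of the $n$ queries of that run, and its output, lies in $I$ with probability at most $408/(\kappa-1)$. The two runs agree unless a query lies in $I$ or an event of probability $1/\kappa$ occurs. The success probability is thus at most $408(n+1)/(\kappa-1)+n/\kappa$, and so $n=\Omega(\kappa)$. \qed

\end{document}
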